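# Divergence and Classification Error with Poisson Counts

Claude

*Autonomous unpublished manuscript*

***Abstract*—Van Ness proved that, for two equally likely classes with known densities, the best upper bound on the Bayes error which depends only on the divergence $J$ is $\frac12$. A proof of a few lines is given here. It uses two Poisson distributions whose means are written down explicitly, and it needs no quadratic equation, continuity argument, or smallness condition on the parameters. The same pair also covers unequal priors and independent coordinates with prescribed divergences.**

## I. Introduction

The divergence $J$ is an attractive criterion for choosing variables in classification because it adds over independent coordinates. A large divergence, however, does not guarantee a small error. Van Ness [7, Theorem 1] showed that for each value of $J$, zero and infinity included, there are two equally likely classes having exactly that divergence and a Bayes error as near $\frac12$ as desired. His proof uses two-point distributions. It reduces the problem to a quadratic equation, shows under two smallness conditions that the roots are real, and then locates them.

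The phenomenon is now familiar as the absence of a general reverse Pinsker inequality (see, e.g., Sason and Verdú [6] and, for $J$ itself, Sason [4, Proposition 4]). The usual examples make the divergence large, and a further step is needed to make it equal to a given number. That step can be supplied by continuity, by the convexity theorem of Harremoës and Vajda [2], or by a three-point construction such as that of Binette [1].

This correspondence gives a pair for which the prescribed divergence and the error bound can both be read from the densities. The ingredients are classical: the divergence between two Poisson distributions (see Kullback [3]) and the inequality behind the usual coupling of two Poisson variables. Both are derived below. The theorem belongs to Van Ness. The contribution here is the use of this pair to prove it, which I have not seen elsewhere.

## II. Notation and the Bayes Error

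Let the observation $X$ have known density $f$ in class $C_1$ and known density $g$ in class $C_2$, and let the prior probabilities be $\pi_1$ and $\pi_2$. For discrete $X$, integrals are to be read as sums. At each point the Bayes rule selects the class with the larger of $\pi_1f$ and $\pi_2g$, so the smaller one contributes to the error:

$$P_e=\int\min(\pi_1f,\pi_2g)\le\min(\pi_1,\pi_2). \tag{2a}$$

The divergence is

$$J(f,g)=E_f\ln\frac{f(X)}{g(X)}-E_g\ln\frac{f(X)}{g(X)}. \tag{2b}$$

As usual, it is infinite if some event has probability zero in one class and positive probability in the other.

## III. A Poisson Counterexample

*Theorem 1 (Van Ness):* Let $\pi_1=\pi_2=\frac12$, and let $P_e$ be the error of the Bayes rule for known $f$ and $g$. For every $J$ with $0\le J\le\infty$,

$$\sup\{P_e : J(f,g)=J\}=\tfrac12 .$$

That is, no function of the divergence alone improves on $P_e\le\frac12$ for all $f$ and $g$.

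*Proof:* By (2a), $P_e\le\frac12$, and $f=g$ gives equality with $J=0$. For $J>0$, take any $\delta>0$ and let $f$ and $g$ be Poisson with means $\mu+\delta$ and $\mu$, where

$$\mu=\frac{\delta}{e^{J/\delta}-1}\qquad(\mu=0\text{ if }J=\infty). \tag{3a}$$

For $k=0,1,2,\cdots$ (with $0^0=1$),

$$f(k)=e^{-\mu-\delta}\frac{(\mu+\delta)^k}{k!}\ \ge\ e^{-\mu-\delta}\frac{\mu^k}{k!}=e^{-\delta}g(k). \tag{3b}$$

Hence (2a) gives $P_e\ge\frac12e^{-\delta}$, which can be made as near $\frac12$ as desired.

If $J=\infty$, then $g(1)=0<f(1)$, so $J(f,g)=\infty$. Otherwise $(\mu+\delta)/\mu=e^{J/\delta}$, so $\ln[f(k)/g(k)]=kJ/\delta-\delta$, and (2b) gives

$$J(f,g)=\frac J\delta\,(E_fX-E_gX)=J. \tag{3c}$$

Q.E.D.

If densities on the real line are preferred, one may spread the mass at $k$ uniformly over $[k,k+1)$. This changes neither $P_e$ nor $J(f,g)$.

## IV. Comparison with Other Arguments

Why does the algebra of [7] disappear? The two-point distributions used there give one outcome the probabilities $\mu+\delta$ and $\mu$, and their divergence [7, (4e)] is

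$$\delta\ln\left(1+\frac\delta\mu\right)+\delta\ln\left(1+\frac{\delta}{1-\mu-\delta}\right),\qquad 0<\mu<1-\delta. \tag{4a}$$

The second term makes the equation for $\mu$ quadratic, and its roots must then be shown to be real and to lie in the stated interval. This term and the upper limit on $\mu$ both come from the other outcome, which has to bring the total probability to one. A Poisson distribution is normalized by a constant factor instead. This adds only a constant to the log likelihood ratio, and the constant cancels in (2b). What remains is the first term of (4a), with every $\mu>0$ allowed, and (3a) is its inverse.

Three other proofs of Theorem 1 can be assembled from known ideas.

1) *Continuity.* Two-point pairs with one exponentially small probability are the standard examples (for a recent instance see [5, Remark 4]). To reach an exact value, take $f=(\delta,1-\delta)$ and $g=(t,1-t)$ with $0<\delta<1$ and $0\le t\le\delta$. Then $P_e\ge(1-\delta)/2$. The divergence is infinite at $t=0$, and for $t>0$ it is

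$$(\delta-t)\ln\frac{\delta(1-t)}{t(1-\delta)}.$$

This is continuous, vanishes at $t=\delta$, and tends to infinity as $t\to0$, so the intermediate value theorem applies. The argument should be regarded as folklore. It determines the pair only through a transcendental equation.

2) *Convexity.* For equal priors, $1-2P_e$ is the total variation distance, so by [2, Theorem 6] the attainable finite pairs $(J,P_e)$ form a convex set. One first constructs an example with nearly maximal error and finite divergence above the target, and then mixes it with a pair of identical distributions.

3) *Three points.* For $0<J<\infty$, the pair in [1, (16)], with likelihood ratios $e^{-J/(2\delta)}$, $e^{J/(2\delta)}$, and $1$, has divergence $J$ and error $(1-\delta)/2$. It is explicit, but its masses are nonnegative only if $\delta\le\tanh[J/(4\delta)]$, and this must be verified for small $\delta$.

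These arguments are also short, and the saving over them is smaller than the saving over [7]. Each, however, has a step whose purpose is to show that a suitable pair exists. Section III needs no such step, since (3a) is a legitimate Poisson mean for every $\delta>0$ and every $J>0$. The Poisson example has infinitely many outcomes, which the theorem permits. Argument 1) is available if a two-point example is wanted.

## V. Independent Coordinates

The setting of [7] is that of $N$ independent coordinates, where

$$f_N(x)=\prod_{i=1}^N f^{(i)}(x_i),\qquad g_N(x)=\prod_{i=1}^N g^{(i)}(x_i)$$

and $J(f_N,g_N)$ is the sum of the divergences of the coordinates. Inequality (3b) suits this setting because it can be multiplied.

*Corollary 2:* Let the priors $\pi_1,\pi_2$, a number $\delta>0$, and values $J_1,J_2,\cdots$ in $[0,\infty]$ be given. There are Poisson densities $f^{(i)},g^{(i)}$ (mean zero allowed) with $J(f^{(i)},g^{(i)})=J_i$ such that, for every $N$, the Bayes error for $f_N$ and $g_N$ satisfies

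$$e^{-\delta}\min(\pi_1,\pi_2)\le P_e\le\min(\pi_1,\pi_2). \tag{5a}$$

*Proof:* If $J_i=0$, use the same Poisson density in both classes. Otherwise use the pair of Section III with $J_i$ and $2^{-i}\delta$ in place of $J$ and $\delta$. In either case $f^{(i)}\ge\exp(-2^{-i}\delta)\,g^{(i)}$. Multiplying gives $f_N\ge e^{-\delta}g_N$, and therefore

$$\min(\pi_1f_N,\pi_2g_N)\ge e^{-\delta}\min(\pi_1,\pi_2)\,g_N .$$

Summing over $x$ and using (2a) proves (5a). Q.E.D.

Taking $N=1$ gives Theorem 1 for arbitrary priors, with $\min(\pi_1,\pi_2)$ in place of $\frac12$.

## VI. Conclusions

Consider two equally likely classes of Poisson counts whose means differ by $\delta$. Their Bayes error is at least $\frac12e^{-\delta}$ whatever the ratio of the means, while their divergence is $\delta$ times the logarithm of that ratio. The difference and the ratio can be chosen separately, and Van Ness's theorem follows. The same example shows that even a complete list of the divergences of independent coordinates gives no guarantee of doing better than always choosing the more probable class.

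## References

[1] O. Binette, "A note on reverse Pinsker inequalities," arXiv:1805.05135, 2018.

[2] P. Harremoës and I. Vajda, "On pairs of $f$-divergences and their joint range," *IEEE Trans. Inform. Theory*, vol. 57, pp. 3230–3235, 2011.

[3] S. Kullback, *Information Theory and Statistics*. New York: Dover, 1968.

[4] I. Sason, "Tight bounds for symmetric divergence measures and a refined bound for lossless source coding," *IEEE Trans. Inform. Theory*, vol. 61, Feb. 2015; arXiv:1403.7164.

[5] I. Sason, "Relative entropy under ordered chi-squared constraints: Sharp bounds and extremizers," arXiv:2611.24607, 2026.

[6] I. Sason and S. Verdú, "$f$-divergence inequalities," *IEEE Trans. Inform. Theory*, vol. 62, pp. 5973–6006, 2016.

[7] J. W. Van Ness, "Dimensionality and classification performance with independent coordinates," *IEEE Trans. Syst., Man, Cybern.*, vol. SMC-7, pp. 560–564, 1977.
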